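# From Local to Global Sparsity: A Criterion for the Emergence of Interaction Primitives in DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the outputs of a deep neural network (DNN) on all $2^n$ masked copies of an input can be reproduced from few Harsanyi interactions. Our condition is local. On each masked sample, the $(p+1)$-way interactions measured at that sample must be concentrated on $k$ variables, up to a residual $\sigma$. These $k$ variables may change arbitrarily from one masked sample to the next.

We prove three statements. (i) Under this condition, the interactions of order at most $p$, together with a number of further interactions that does not depend on $n$, match **every** masked output within $O_p(\sigma)$. (ii) For networks of bounded interaction order, this number is polynomial in $k$, and the condition is also necessary, with a polynomial converse. (iii) The previously proposed conditions on average outputs do not imply sparsity.

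The main tool is a dimension-free junta theorem for real-valued functions in the uniform norm. It is a stable form of Simon's theorem on sensitivity, and it is optimal up to absolute constants.

## 1 Introduction

Explainable AI would like to replace a trained network by a short list of symbolic patterns without changing what the network computes. Experiments suggest that this is often possible when the patterns are Harsanyi interactions (Ren et al., 2023; Li & Zhang, 2023). The theoretical task is to identify a property of the network that guarantees two things at once. The list must be short (*sparsity*), and it must reproduce the output on every masked sample (*universal matching*).

Ren et al. (2024) proposed three conditions. Let $\bar u^{(t)}$ be the average output when $t$ of the $n$ input variables are visible.

- **(R1)** There are no interactions above some order $M$.
- **(R2)** $\bar u^{(t)}$ is nondecreasing in $t$.
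- **(R3)** $\bar u^{(t')}\ge (t'/t)^p\,\bar u^{(t)}$ whenever $t'\le t$.

Their target was a bound of roughly $n^p$ on the number of salient interactions. The bound they obtain also contains a ratio $\eta$, which measures cancellation between positive and negative effects and is not controlled by (R1)–(R3). They ask for a tighter bound, and for the precise conditions under which sparsity fails.

We show that (R1)–(R3) are not sufficient, and we give a condition that is. It concerns **one order of interaction, examined on one masked sample at a time**. For $p=0$, it says that on each masked sample a few variables account for most of the effect of masking or restoring a single variable. From this condition we obtain one set of variables, the *core*, that serves all masked samples and all higher orders together. The resulting explanation has $n^p+O(1)$ terms, uses the network's own Harsanyi effects, and has a guaranteed error on all $2^n$ masks.

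Under (R1), the criterion is exact. A network admits accurate explanations with boundedly many terms above order $p$ if and only if it satisfies the condition. This remains true when explanations may use AND and OR terms of any order, with freely fitted effects.

## 2 Related Work

• *Emergence of sparse interactions.* The closest work is Ren et al. (2024). Zhang et al. (2026) extend it to AND-OR explanations, using monotonicity and smoothness of the averages $\bar u^{(t)}$. Their bound again depends on a cancellation ratio, which they estimate experimentally. Theorem 4 shows that neither set of criteria suffices on its own.

• *Exact results for Boolean outputs.* Simon (1983) proved that a Boolean function with at most $k$ sensitive variables at each input depends on $2^{O(k)}$ variables. Huang (2019) proved that its degree is at most $k^2$. Knop et al. (2021) and Chattopadhyay et al. (2025) study Boolean functions with few AND terms. A network's score typically changes slightly under every variable, so its exact sensitivity is $n$ and the theorems of Simon and Huang give no information. Our proof borrows Simon's idea that a sensitive variable must be sensitive on many inputs.

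• *Approximation on most masks.* Friedgut (1998) and Dinur et al. (2007) approximate functions of small influence, or bounded functions of low degree, by functions of few variables. For biased masks there are structure theorems of Hatami (2012), Liu & Meng (2026), and Filmus & Minzer (2026). All of these control the error on average. Universal matching requires the worst case.

• *Approximation on all masks.* Wagner's inequality bounds the oscillation of a real function by the largest $\ell_1$ norm of its discrete gradient. Ivanisvili et al. (2024) discuss this inequality and show that a bounded $\ell_1$ gradient is compatible with approximate degree $\Omega(n)$. Thus the direct real-valued analogue of the Boolean theory is false. Corollary 2 shows that dimension-free approximation is recovered for every $\ell_q$ with $q<1$.

## 3 Locally sparse interactions are globally sparse

### 3.1 Overview of the setting

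• **Definition.** Fix a network $v$ and an input $\boldsymbol x$ with variables $N=\{1,\dots,n\}$. Let $\boldsymbol x_S$ be the input with the variables outside $S$ masked, and put $u(S)=v(\boldsymbol x_S)-v(\boldsymbol x_\emptyset)$. For any $f:2^N\to\mathbb R$, write
$$D_if(S)=f(S\cup\{i\})-f(S\setminus\{i\}),\qquad D_T=\prod_{i\in T}D_i,\qquad \|f\|_\infty=\max_S|f(S)|.$$
The Harsanyi interaction of $T$ is $I(T)=D_Tu(\emptyset)$ (Harsanyi, 1963). Möbius inversion gives $u(S)=\sum_{T\subseteq S}I(T)$.

• **Explanations.** An *AND-OR model* $h$ is a constant plus a linear combination of terms $\mathbf 1[T\subseteq S]$ and $\mathbf 1[T\cap S\ne\emptyset]$. The *order* of a term is $|T|$. The *error* of the model is $\|u-h\|_\infty$. A function has order at most $M$ if it is a combination of AND terms of order at most $M$.

• **Interactions at a masked sample.** The interaction of $T$ measured at $S$ is
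$$I(T\mid S)=D_Tu(S)=\sum_{L\subseteq T}(-1)^{|T|-|L|}\,u\big((S\setminus T)\cup L\big).$$
For $|T|=1$ this is the usual occlusion effect of one variable. For integers $k,p\ge0$, define the *local residual*
$$\sigma_{k,p}(u)=\max_{S\subseteq N}\ \min_{|H|\le k}\ \max_{Y\subseteq N}\ \Bigg|\sum_{\substack{T\subseteq Y,\ |T|=p+1\\ T\not\subseteq H}}I(T\mid S)\Bigg|. \tag{1}$$
At each masked sample we set aside the interactions among $k$ salient variables $H$. The residual is the largest net effect of the remaining $(p+1)$-way interactions in any region $Y$. The sum is signed, so effects may cancel. For $p=0$, the residual is within a factor $2$ of the largest total absolute occlusion effect outside the top $k$ variables.

### 3.2 Proving sparsity and its converse

**Assumption A** (Local sparsity). *$\sigma_{k,p}(u)\le\sigma$, where $k\ge1$.*

**Assumption B** (Bounded order). *$I(T)=0$ whenever $|T|>M$, where $M>p$.*

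Assumption B is (R1). Assumption A imposes no relation between the salient sets of different masked samples.

**Theorem 1** (Sufficiency; proven in Appendix B.2). *Under Assumption A, there is a core $J\subseteq N$ with $|J|\le2^{12k}$ for which the family*
$$\Omega=\{T:|T|\le p\}\cup\{T:T\subseteq J\}$$
*satisfies*
$$\Big|u(S)-\sum_{T\in\Omega,\ T\subseteq S}I(T)\Big|\le A_p\,\sigma\quad\text{for every }S\subseteq N,\qquad A_p=18(2p+2)^{p+2}. \tag{2}$$
*If Assumption B also holds, then $|J|\le(100k)^{6M}$. In that case $\Omega$ contains at most $(100k)^{6M^2}$ nonzero interactions of order greater than $p$, and at most*
$$n^p+(100k)^{6M^2}$$
*nonzero interactions in total.*

The constant $A_p$ does not depend on $n$, $k$ or $M$, and no bound on the size of $u$ is needed. For $p=0$, the entire explanation has size independent of $n$.

The theorem also bounds the number of salient interactions in the sense of Ren et al. (2024). For $T\notin\Omega$, the value $I(T)$ is an alternating sum of $2^{|T|}$ of the errors in (2). Under Assumptions A and B, every interaction with $|I(T)|>2^MA_p\sigma$ therefore lies in $\Omega$.

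**Theorem 2** (Necessity; proven in Appendix B.3). *Let Assumption B hold. Suppose that some AND-OR model has error at most $\varepsilon$ and has at most $R$ terms of order greater than $p$, where $R\ge1$. These terms may have any order and any coefficients. Then*
$$\sigma_{k,p}(u)\le8\,(4M^2)^{p+1}\varepsilon\qquad\text{for }k=9M^2R^2.$$

Together, the two theorems give the criterion.

**Corollary 1.** *Fix $M>p\ge0$. For a family of networks of order at most $M$, with any numbers of input variables, the following are equivalent.*

1. *For every $\varepsilon>0$ there is $k$ such that every network in the family has $\sigma_{k,p}(u)\le\varepsilon$.*
2. *For every $\varepsilon>0$ there is $R$ such that every network in the family has an AND-OR model with error at most $\varepsilon$ and at most $R$ terms above order $p$.*
3. *Statement 2 holds with models obtained by deleting terms from the network's own Harsanyi expansion.*

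The dependence between $k$ and $R$ is polynomial in both directions. So the equivalence also holds if both are allowed to be polylogarithmic in $n$, or both are allowed to be $n^{o(1)}$.

**Where the core comes from.** The following inequality is the main step. Throughout, $Z$ is a uniformly random subset of $N$.

**Theorem 3** (Core inequality; proven in Appendix B.1). *Let $k\ge1$. Assign to every $S\subseteq N$ a set $H(S)$ of at most $k$ variables, and put*
$$J=\{i:\Pr[i\in H(Z)]>2^{-11k}\}.$$
*Then $|J|\le2^{12k}$. For every $g:2^N\to\mathbb R$ and all $S,S'$ with $S\cap J=S'\cap J$,*
$$|g(S)-g(S')|\le9\max_{X\subseteq N}\sum_{i\notin H(X)}|D_ig(X)|. \tag{3}$$

When the right side vanishes, this recovers Simon's bound $2^{O(k)}$. When all $H(S)$ are empty, it is Wagner's inequality up to a constant.

The difficulty is that a variable outside $J$ may be salient on rare masks, where its effect is not bounded in advance, and $S$ and $S'$ may differ in almost all variables. The proof first brings $S$ and $S'$ within distance $4k$ of each other at cost $O(\sigma)$, where $\sigma$ is the maximum in (3). It then shows that the remaining difference in outputs persists on a $2^{-O(k)}$ fraction of the translates of the pair. Some of these translates avoid the rare masks altogether.

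**Corollary 2.** *Let $0<q<1$, and suppose $\sum_i|D_ig(S)|^q\le L^q$ for all $S$. For every $k\ge1$, the function $g$ is within $9Lk^{1-1/q}$, in the uniform norm, of a function of at most $2^{12k}$ variables.*

*Proof.* Let $H(S)$ contain the $k$ largest effects at $S$. Every other effect is at most $Lk^{-1/q}$, so their sum is at most $(Lk^{-1/q})^{1-q}L^q=Lk^{1-1/q}$. Apply Theorem 3 with $S'=S\cap J$. ∎

### 3.3 When does sparsity fail?

**Scenario 1: only the average outputs are controlled.**

**Theorem 4** (Proven in Appendix B.4). *For each $M\ge2$ there is $c_M>0$ with the following property. For all large $n$, some $u$ of order at most $M$ has $\|u\|_\infty\le1+2\sqrt M$ and $\bar u^{(t)}=t/n$ for all $t$, yet every AND-OR model with error at most $e^{-M}/8$ has at least $c_Mn^{M-1}$ terms. If the terms have order at most $M$, at least $c_Mn^M/\log n$ are needed.*

This polynomial network satisfies (R1)–(R3) with $p=1$, and its average outputs have zero second differences. Compared with listing all $O(n^M)$ interactions, (R2) and (R3) therefore save at most a logarithmic factor.

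**Scenario 2: the effects are monotone but spread out.** Strengthening (R2) to hold on every mask does not help. There is a function $u$ with
$$\tfrac1{2n}\le D_iu(S)\le\tfrac3{2n}\qquad\text{for all }i,S$$
for which error $1/64$ requires $2^{\Omega(n)}$ AND-OR terms (Appendix B.4). Here $\sigma_{k,0}(u)\le3/2$ for every $k$. So the error in (3), and in (2) for $p=0$, is optimal up to an absolute factor.

**Scenario 3: a few variables select among many.** Take $k$ address variables and a code $\mathcal C$ of at least $e^{k/8}$ address patterns at mutual distance at least $k/4$. Add one data variable $y_X$ for each $X\in\mathcal C$. Let $S_0$ be the address part of $S$, and put
$$g(S)=\max_{X\in\mathcal C}\ \mathbf 1[y_X\in S]\cdot\max\{0,\ 1-8|S_0\triangle X|/k\}.$$
Each address variable has effect at most $8/k$. On any mask, at most one data variable has an effect, and that effect is at most $1$. Thus $\sigma_{k+1,0}(g)=0$, and Corollary 2 applies with $L=O_q(k^{1/q-1})$.

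Every approximation with error below $1/2$ must depend on all the data variables. So the core size $2^{O(k)}$ and the rate in Corollary 2 are both optimal up to constants.

**Scenario 4: one interaction of very high order.** The function $u(S)=\mathbf 1[S=N]$ has a single interaction, but $\sigma_{k,0}(u)=n-k$ for $k\le n$. Hence Theorem 2 needs a bound on the order, although the first part of Theorem 1 does not.

## 4 Significance of the criterion

• Sparsity and universal matching hold for the same list of interactions. A count of the effects above a threshold cannot give this alone, because many small effects may add up. Inequality (2) bounds the total of everything discarded.

• The cancellation ratio is no longer needed. The averages $\bar u^{(t)}$ determine one signed sum per order, taken over the whole input at the empty mask. Equation (1) also uses signed sums, but takes them over all regions and all masks. Theorems 1 and 4 show that this is the decisive difference.

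• Salient variables transfer between masks. The proof of Theorem 1 works for any superset of the core. The union of the salient sets of $t$ random masks contains the core except with probability at most $2^{12k}\exp(-2^{-11k}t)$. Under Assumption A, a number of random masks independent of $n$ thus identifies an explanation valid on every mask.

## 5 Conclusion, discussions, and future challenges

Local sparsity at order $p+1$ implies an explanation with $n^p+O(1)$ interactions that matches all masked outputs. For networks of bounded order, it characterizes the existence of explanations with few terms above order $p$.

The results have three limitations. We do not prove that training produces local sparsity. The constants are too large to be informative for inputs with about ten variables. The converse concerns the number of terms above order $p$, and does not characterize every explanation with $O(n^p)$ terms in total.

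Two quantitative questions remain open.

1. Can $k^{O(M^2)}$ be improved to $k^{O(M)}$? Theorem 4, applied to $k$ variables, shows that this would be optimal.
2. Without Assumption B, our bound on the number of terms above order $p$ is $2^{|J|}$, which is doubly exponential in $k$. For $p=0$ and $\sigma=0$, Huang's theorem applied to the level sets of $u$ reduces it to $2^{O(k^3)}$. Does a bound $2^{\mathrm{poly}(k)}$ hold with error $O(\sigma)$?

## References

- H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 1931.
- A. Chattopadhyay, Y. Dahiya, and S. Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963, 2025.
- I. Dinur, E. Friedgut, G. Kindler, and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel Journal of Mathematics*, 2007.
- Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 2016.
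- Y. Filmus and D. Minzer. On the proof of Friedgut's DNF conjecture. arXiv:2611.40054, 2026.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- J. C. Harsanyi. A simplified bargaining model for the $n$-person cooperative game. *International Economic Review*, 1963.
- H. Hatami. A structure theorem for Boolean functions with small total influences. *Annals of Mathematics*, 2012.
- H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics*, 2019.
- P. Ivanisvili et al. Jackson's inequality on the hypercube. arXiv preprint, 2024.
- J.-P. Kahane. *Some Random Series of Functions*, 2nd edition. Cambridge University Press, 1985.
- A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. *STOC*, 2021.
- M. Li and Q. Zhang. Does a neural network really encode symbolic concepts? *ICML*, 2023.
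- C. Liu and B. Meng. Bounded relative boundary implies narrow DNF approximation. arXiv:2609.00240, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- J. Ren, M. Li, Q. Chen, H. Deng, and Q. Zhang. Defining and quantifying the emergence of sparse concepts in DNNs. *CVPR*, 2023.
- Q. Ren, J. Gao, W. Shen, and Q. Zhang. Where we have arrived in proving the emergence of sparse interaction primitives in DNNs. *ICLR*, 2024. arXiv:2305.01939.
- H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. *FCT*, 1983.
- Q. Zhang, Q. Ren, and S. Lou. Mathematical principles and experimental discoveries of the emergence of symbolic patterns in artificial neural networks. arXiv:2608.06839, 2026.

## Appendix A. Standard facts

Write $\nabla_Y=\sum_{i\in Y}D_i$. The operators $D_i$ commute, $D_i^2=0$, and $|D_if(S)|=|f(S\triangle\{i\})-f(S)|$.

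For $S,B\subseteq N$, let $X_t$ be obtained from $S$ by flipping each variable of $B$ independently with probability $t$. Put $s_i=1$ for $i\notin S$ and $s_i=-1$ for $i\in S$. Then
$$\frac{d}{dt}\,\mathbb Ef(X_t)=\mathbb E\sum_{i\in B}s_iD_if(X_t). \tag{4}$$

**Fact 1** (Mean value). *The difference $f(S\triangle B)-f(S)$ is an average of $\sum_{i\in B}s_iD_if(X)$ over masks $X$ that agree with $S$ outside $B$.*

This follows by integrating (4) over $[0,1]$.

**Fact 2** (cf. Filmus et al., 2016). *If $f$ has order at most $M$, then $\sum_i|D_if(S)|\le4M^2\|f\|_\infty$ for every $S$.*

Indeed, $\mathbb Ef(X_t)$ is a polynomial of degree at most $M$, bounded by $\|f\|_\infty$ on $[0,1]$. By Markov's polynomial inequality, its derivative at $0$ has absolute value at most $2M^2\|f\|_\infty$. Apply (4) to the set $B$ on which $s_iD_if(S)>0$, and then to its complement.

**Fact 3** (O'Donnell, 2014, Theorems 9.21 and 9.22). *Let $f$ have order at most $d$, and put $\|f\|_r=(\mathbb E|f(Z)|^r)^{1/r}$. Then $\|f\|_r\le(r-1)^{d/2}\|f\|_2$ for $r\ge2$, and $\|f\|_2\le e^d\|f\|_1$.*

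**Fact 4.** *A subset of $\{0,1\}^D$ of density $\alpha$ contains at least $\alpha e^{D/8}$ points at mutual Hamming distance at least $D/4$.*

Choose the points greedily. By Hoeffding's inequality, a ball of radius $D/4$ has density at most $e^{-D/8}$.

## Appendix B. Proofs of the theorems

### B.1 Proof of Theorem 3

Fix any $\sigma>0$ such that
$$\sum_{i\notin H(X)}|D_ig(X)|\le\sigma\qquad\text{for all }X. \tag{5}$$
It suffices to prove the bound $9\sigma$ for each such $\sigma$. We first prove two lemmas.

**Lemma 1** (Meeting). *For all $S,S'$ there are $X,X'$ with $X\triangle X'\subseteq S\triangle S'$, $|X\triangle X'|\le4k$, and*
$$|g(S)-g(X)|+|g(S')-g(X')|\le4\sigma.$$

*Proof.* Let $B=S\triangle S'$ and $b=|B|$. We may assume $b\ge1$. Put $a=\lceil b/2\rceil$, and order $B$ uniformly at random as $i_1,\dots,i_b$.

One walker starts at $S$ and inspects $i_1,\dots,i_a$. A second starts at $S'$ and inspects $i_b,i_{b-1},\dots,i_{a+1}$. When a walker at $V$ inspects $i$, it *skips* $i$ if $i\in H(V)$. Otherwise it moves to $V\triangle\{i\}$ and pays $|D_ig(V)|$.

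Each variable of $B$ is inspected by exactly one walker. So the final positions $X,X'$ differ exactly in the skipped variables. The total payment is at least $|g(S)-g(X)|+|g(S')-g(X')|$.

Condition on the variables that one walker has already inspected. This determines its position, and its next variable is uniform among at least $b-a+1\ge a$ candidates. So the step has expected payment at most $\sigma/a$, and is a skip with probability at most $k/a$. Each walker takes at most $a$ steps. Therefore
$$\mathbb E\left[\frac{\text{total payment}}{\sigma}+\frac{\text{number of skips}}{k}\right]\le4.$$
Choose an ordering for which the bracket is at most $4$. ∎

**Lemma 2** (Spreading). *Let $G:2^N\to\mathbb R$ satisfy $\sum_i\min\{1,|D_iG(V)|\}\le K$ for every $V$. Then, for every $X$,*
$$\mathbb E\exp\big(-|G(Z)-G(X)|\big)\ge2^{-K}.$$

*Proof.* Adding variables on which $G$ does not depend changes neither the hypothesis nor the expectation. We may therefore let $n\to\infty$.

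Take a uniform ordering $i_1,\dots,i_n$ of $N$. Put $X_0=X$ and $X_{t+1}=X_t\triangle\{i_{t+1}\}$. If $L\sim\mathrm{Bin}(n,1/2)$ is independent of the ordering, then $X_L$ is uniform.

Let $c_t=\min\{1,|G(X_{t+1})-G(X_t)|\}$. Since $1-\min\{1,x\}\le e^{-x}$ for $x\ge0$,
$$\exp\big(-|G(X_L)-G(X)|\big)\ge\prod_{t<L}(1-c_t).$$
Given $L$ and $i_1,\dots,i_t$, the conditional mean of $c_t$ is at most $K/(n-t)$. For $n>3K$, successive conditioning gives
$$\mathbb E\exp\big(-|G(Z)-G(X)|\big)\ge\mathbb E\Big[\mathbf 1[L\le0.6n]\prod_{t<L}\Big(1-\frac K{n-t}\Big)\Big].$$
For $L\le0.6n$, the product equals $(1-L/n)^K+o(1)$, uniformly in $L$. Since $L/n\to1/2$ in probability, the right side tends to $2^{-K}$. ∎

**Proof of Theorem 3.** We have $\sum_i\Pr[i\in H(Z)]\le k$, so $|J|\le k2^{11k}\le2^{12k}$.

Let $S\cap J=S'\cap J$. Take $X,X'$ from Lemma 1 and put $A=X\triangle X'$. Then $A\cap J=\emptyset$ and $|A|\le4k$. Define
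$$G(V)=\frac k\sigma\big(g(V)-g(V\triangle A)\big).$$
By (5), the values $|D_iG(V)|$ with $i\notin H(V)\cup H(V\triangle A)$ sum to at most $2k$. That union has at most $2k$ elements. So Lemma 2 applies with $K=4k$:
$$\mathbb E\exp\big(-|G(Z)-G(X)|\big)\ge2^{-4k}. \tag{6}$$

Call $Z$ *good* if $A\cap H(Z\triangle E)=\emptyset$ for every $E\subseteq A$. Each $Z\triangle E$ is uniform, and $A$ avoids $J$. Hence
$$\Pr[Z\text{ is not good}]\le4k\cdot2^{4k}\cdot2^{-11k}\le2^{-4k-1}. \tag{7}$$
By (6) and (7), some good $Z$ satisfies $\exp(-|G(Z)-G(X)|)\ge2^{-4k-1}$.

For this $Z$, (5) gives $\sum_{i\in A}|D_ig(Z\triangle E)|\le\sigma$ for all $E\subseteq A$. Fact 1 then gives $|G(Z)|\le k$. Thus
$$|G(X)|\le k+(4k+1)\ln2<5k,$$
that is, $|g(X)-g(X')|<5\sigma$. Adding the $4\sigma$ from Lemma 1 proves (3). ∎

### B.2 Proof of Theorem 1

We may assume $\sigma>0$. The case $\sigma=0$ follows by letting $\sigma\downarrow0$, since there are only finitely many possible cores. Put $m=p+1$.

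**Step 1: choosing the core.** For each $S$, let $H_0(S)$ attain the minimum in (1). Let $H(S)$ be the union of all $T\subseteq H_0(S)$ with $|T|=m$ and $|D_Tu(S)|>\sigma/k^m$. Then $|H(S)|\le k$. Let $J$ be the set that Theorem 3 associates with $H$.

Fix $S$ and consider the polynomial
$$Q(z)=\sum_{|T|=m,\ T\not\subseteq H(S)}D_Tu(S)\prod_{i\in T}z_i .$$
At a point $z=\mathbf 1_Y$, the terms with $T\not\subseteq H_0(S)$ have sum at most $\sigma$ in absolute value. There are at most $k^m$ other terms, each of size at most $\sigma/k^m$. So $|Q|\le2\sigma$ on $\{0,1\}^N$.

Since $Q$ is affine in each variable, the same bound holds on $[0,1]^N$. By homogeneity, $|Q|\le2m^m\sigma$ on $[0,m]^N$.

**Step 2: the core controls all derivatives of order $p$.** Let $Y_0,\dots,Y_p\subseteq N$ with $Y_0\cap H(S)=\emptyset$. Inclusion-exclusion gives
$$\sum_{E\subseteq\{0,\dots,p\}}(-1)^{m-|E|}\,Q\Big(\sum_{a\in E}\mathbf 1_{Y_a}\Big)=\sum_{\substack{i_0\in Y_0,\dots,i_p\in Y_p\\ \text{distinct}}}D_{\{i_0,\dots,i_p\}}u(S)=\nabla_{Y_0}\cdots\nabla_{Y_p}u(S).$$
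The first equality uses $i_0\notin H(S)$, which ensures that every set on the right occurs in $Q$. The second uses $D_i^2=0$. By Step 1, this quantity has absolute value at most $2(2m)^m\sigma$.

Now fix $Y_1,\dots,Y_p$ and put $g=\nabla_{Y_1}\cdots\nabla_{Y_p}u$, with $g=u$ if $p=0$. At each $S$, take $Y_0$ to be the variables outside $H(S)$ with $D_ig(S)>0$, and then those with $D_ig(S)<0$. This yields
$$\sum_{i\notin H(S)}|D_ig(S)|\le4(2m)^m\sigma.$$
The core in Theorem 3 depends only on $H$. So for **every** choice of $Y_1,\dots,Y_p$,
$$|g(S)-g(S')|\le36(2m)^m\sigma\qquad\text{whenever }S\cap J=S'\cap J. \tag{8}$$

**Step 3: the discarded interactions.** The error in (2) is
$$\sum_{|T|>p,\ T\not\subseteq J}I(T)\,\mathbf 1[T\subseteq S]=\sum_{b=0}^pw_b(S),$$
where $w_b$ collects the terms with $\min\{|T\cap J|,p\}=b$. Every term of $w_b$ has at least $b$ variables in $J$ and at least $p-b+1$ outside $J$.

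Suppose every AND term of a function $w$ meets a set $V$. Then $w(S\setminus V)=0$ for all $S$, and Fact 1 gives
$$\|w\|_\infty\le\max_{Y\subseteq V}\|\nabla_Yw\|_\infty.$$
The operator $\nabla_Y$ replaces each AND term by the sum of the terms obtained from it by deleting one variable of $Y$. We can therefore apply this inequality to $w_b$ repeatedly, $b$ times with $V=J$ and $p-b$ times with $V=N\setminus J$. We obtain
$$\|w_b\|_\infty\le\|\mathcal Dw_b\|_\infty,\qquad\mathcal D=\nabla_{Y_1}\cdots\nabla_{Y_p},$$
for some $Y_1,\dots,Y_b\subseteq J$ and $Y_{b+1},\dots,Y_p\subseteq N\setminus J$.

Put $g=\mathcal Du$. The operator $\mathcal D$ deletes exactly $b$ variables inside $J$ and $p-b$ outside $J$ from each term, and annihilates terms that have too few. There are two cases.

- If $b=p$, then $\mathcal Dw_b$ consists of the terms of $g$ that meet $N\setminus J$. So $\mathcal Dw_b(S)=g(S)-g(S\cap J)$.
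- If $b<p$, then $\mathcal Dw_b$ consists of the nonconstant terms of $g$ that avoid $J$. So $\mathcal Dw_b(S)=g(S\setminus J)-g(\emptyset)$.

In both cases (8) applies. Summing over the $m$ values of $b$ bounds the error by $36m(2m)^m\sigma=A_p\sigma$. This proves (2). The same argument works for any superset of $J$.

**Step 4: the core under Assumption B.** Put $d=M-m$. For $|T|=m$, define
$$F_T=\frac{k^m}{\sigma}D_Tu,\qquad s_T=\|F_T\|_2 .$$
Each $F_T$ has order at most $d$.

Fix $S$. The polynomial $\sum_{|T|=m,\,T\not\subseteq H_0(S)}D_Tu(S)\prod_{i\in T}z_i$ is bounded by $\sigma$ on $\{0,1\}^N$. After the substitution $z_i=(1+\xi_i)/2$ with $\xi_i=\pm1$, its coefficients of degree $m$ are $2^{-m}D_Tu(S)$. By Parseval's identity,
$$\sum_{|T|=m,\ T\not\subseteq H_0(S)}D_Tu(S)^2\le4^m\sigma^2 .$$
Consequently,
$$\sum_{|T|=m}\min\{1,F_T(S)^2\}\le k^m+4^mk^{2m}\le2(2k)^{2m}. \tag{9}$$

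Fact 3 gives $\mathbb EF_T^4\le9^ds_T^4$. By the Paley–Zygmund inequality, $\Pr[F_T^2\ge s_T^2/2]\ge9^{-d}/4$. Hence $\mathbb E\min\{1,F_T^2\}\ge9^{-d}\min\{1,s_T^2\}/8$. Averaging (9) over $S$ gives
$$\sum_T\min\{1,s_T^2\}\le W,\qquad W=16\cdot9^d(2k)^{2m}. \tag{10}$$

Put $r=4k$ and $\theta=(64Wr^d)^{-1}$, and let $\mathcal T=\{T:s_T>\theta\}$. By (10), $|\mathcal T|\le W/\theta^2$. For the other sets, Fact 3 and $r-2\ge r/2$ give
$$\sum_{T\notin\mathcal T}\Pr[|F_T(Z)|>1]\le\sum_{T\notin\mathcal T}r^{dr/2}s_T^r\le W(r^d\theta)^{r/2}=W(64W)^{-2k}\le2^{-12k}.$$

If $i\in H(Z)$, then $|F_T(Z)|>1$ for some $T\ni i$. So a variable that belongs to no member of $\mathcal T$ lies in $H(Z)$ with probability at most $2^{-12k}$, and is not in $J$. Therefore
$$|J|\le\frac{mW}{\theta^2}=2^{24}m\,(2k)^{6m}(11664k^2)^d\le2^{24}M(5k)^{6M}\le(100k)^{6M}.$$
Finally, $J$ has at most $|J|^M$ nonempty subsets of size at most $M$, and $N$ has at most $n^p$ nonempty subsets of size at most $p$. ∎

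### B.3 Proof of Theorem 2

Write the model as $P+h_0$. Here $P$ has order at most $p$, and $h_0$ is a combination of at most $R$ AND or OR terms with supports $T_j$. Put $f=u-P$. Then $f$ has order at most $M$, and $\|f-h_0\|_\infty\le\varepsilon$.

Let $\ell=9M^2R$. Start with $J=\emptyset$, and add $T_j$ to $J$ whenever $0<|T_j\setminus J|<\ell$. When no such term remains, $|J|\le9M^2R^2$. Each term is now either contained in $J$ or *long*, meaning that $|T_j\setminus J|\ge\ell$.

Fix the states of the variables in $J$. Let $\omega$ be the maximum of $f$ minus its minimum on the resulting subcube. Apply Fact 2 on this subcube to $f$ minus the midpoint of its range. At every point $S$ of the subcube,
$$\sum_{i\notin J}|D_if(S)|\le2M^2\omega .$$

Start from any such $S$ and process the long terms in turn. For each, at least $\ell-R\ge8M^2R$ variables of $T_j\setminus J$ have not been chosen earlier. Choose one whose effect at the current mask is at most $\omega/(4R)$. Mask it if the term is an AND, and make it visible if the term is an OR.

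This changes $f$ by at most $\omega/4$ in total. At the final mask, all long AND terms equal $0$ and all long OR terms equal $1$. So the final value of $h_0$ does not depend on the starting point $S$. It follows that $\omega\le\omega/2+2\varepsilon$, and hence $\omega\le4\varepsilon$.

Thus $w(S)=f(S)-f(S\cap J)$ has order at most $M$ and satisfies $\|w\|_\infty\le4\varepsilon$. Let $m=p+1$. If $|T|=m$ and $T\not\subseteq J$, then $D_T$ annihilates both $P$ and the function $S\mapsto f(S\cap J)$. So $D_Tu=D_Tw$, and
$$\sum_{\substack{T\subseteq Y,\ |T|=m\\ T\not\subseteq J}}D_Tu(S)=\frac1{m!}\big(\nabla_Y^m-\nabla_{Y\cap J}^m\big)w(S).$$
Applying Fact 2 $m$ times bounds the right side by $8(4M^2)^m\varepsilon$ in absolute value. Take $H=J$ in (1). ∎

### B.4 Proofs of Theorem 4 and Scenario 2

Both proofs use a standard volume count.

**Lemma 3.** *Let $\mathcal U$ be a family of functions bounded by $B$ and at mutual uniform distance at least $4\varepsilon$. Given a dictionary of $L$ terms, at most $L^R(2+B/\varepsilon)^{R+1}$ members of $\mathcal U$ have a model with error at most $\varepsilon$ and at most $R$ terms from the dictionary.*

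*Proof.* The models lie in at most $L^R$ linear spaces of dimension at most $R+1$. They have norm at most $B+\varepsilon$ and mutual distance at least $2\varepsilon$. Within each space, the open balls of radius $\varepsilon$ around them are disjoint and lie in a ball of radius $B+2\varepsilon$. Compare volumes. ∎

**Proof of Theorem 4.** We use random multilinear forms (Kahane, 1985) and a mixed-norm estimate in the style of Bohnenblust & Hille (1931).

Let $q=\lfloor n/(2M)\rfloor$. Choose $Mq$ disjoint pairs of variables, indexed by $(a,j)\in[M]\times[q]$. Let $z_{a,j}(S)\in\{-1,0,1\}$ be the difference of the two visibility indicators in that pair. For $s\in\{\pm1\}^{[q]^M}$, put
$$f_s=q^{-(M+1)/2}\sum_{j_1,\dots,j_M}s_{j_1\dots j_M}\,z_{1,j_1}\cdots z_{M,j_M},\qquad u_s(S)=\frac{|S|}n+f_s(S).$$
Each $u_s$ has order at most $M$. Swapping the two members of every pair with $a=1$ preserves $|S|$ and negates $f_s$. Hence $\bar u_s^{(t)}=t/n$.

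The maximum of $|f_s|$ is attained at a sign vector $z$, and every sign vector arises from a mask. For uniformly random $s$, Hoeffding's inequality gives
$$\Pr\big[\|f_s\|_\infty>2\sqrt M\big]\le2^{Mq}\cdot2e^{-2Mq}\le\tfrac12 .$$
By Fact 4, there are at least $\frac12e^{q^M/8}$ tensors with $\|f_s\|_\infty\le2\sqrt M$, any two of which differ in at least $q^M/4$ entries.

For two of these tensors, write $f_s-f_{s'}=q^{-(M+1)/2}\sum_jz_{1,j}Q_j$. The polynomial $Q_j$ has $d_j\le q^{M-1}$ nonzero coefficients, all equal to $\pm2$, and $\sum_jd_j\ge q^M/4$. Choose the signs $z_{a,j}$ with $a\ge2$ uniformly, and let $z_{1,j}$ have the sign of $Q_j$. Fact 3 gives
$$\|f_s-f_{s'}\|_\infty\ge q^{-(M+1)/2}\sum_j2e^{-M}\sqrt{d_j}\ \ge\ 2e^{-M}q^{-M}\sum_jd_j\ \ge\ \tfrac12e^{-M}.$$

Apply Lemma 3 with $\varepsilon=e^{-M}/8$ and $B=1+2\sqrt M$. There are at most $2^{n+1}$ AND-OR terms in all, and at most $2n^M$ of order at most $M$. Let $c_M$ be small and $n$ large. Then fewer than half of the chosen $u_s$ have a model with fewer than $c_Mn^{M-1}$ arbitrary terms. Likewise, fewer than half have a model with fewer than $c_Mn^M/\log n$ terms of order at most $M$. Some $u_s$ has neither. ∎

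**Proof for Scenario 2.** By Fact 4 and translation, there is a family $\mathcal C\ni\emptyset$ of at least $e^{n/8}$ masks at mutual distance at least $n/4$. For $\mathcal A\subseteq\mathcal C\setminus\{\emptyset\}$, put
$$u_{\mathcal A}(S)=\frac{|S|}n+\frac1{2n}\max\Big\{0,\ \frac n8-\operatorname{dist}(S,\mathcal A)\Big\},$$
where the distance to the empty family is infinite.

Then $u_{\mathcal A}(\emptyset)=0$, $\|u_{\mathcal A}\|_\infty\le2$, and $\frac1{2n}\le D_iu_{\mathcal A}\le\frac3{2n}$. Two different families $\mathcal A$ give functions that differ by $1/16$ at some member of $\mathcal C$. There are at least $2^{e^{n/8}-1}$ such functions. Lemma 3, with $\varepsilon=1/64$ and $L=2^{n+1}$, shows that one of them requires $\Omega(e^{n/8}/n)$ terms. ∎
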